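# Optimal Sup-norm Rates for Nonparametric IV Regression with Rough Structural Functions and Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Christensen (2018) showed that series 2SLS attains the minimax sup-norm rate in nonparametric instrumental variables (NPIV) regression. In the mildly ill-posed case they require Hölder smoothness $p\ge d/2$ and more than two error moments. We sharpen this theorem in three ways. First, we find the minimax rate when the error has only a conditional moment of order $q\in(1,2]$, and we attain it without knowing $p$ or the degree of ill-posedness $\varsigma$. Finite variance already gives the classical rate, with no extra logarithm. Second, under the same stability conditions the threshold $d/2$ falls to $\min(\varsigma,d/2)$, and we prove that it cannot fall further. It disappears if the sieve is just-identified or the regressor has a bounded conditional density. Third, with a bounded conditional density we determine the rate of series 2SLS itself. It is minimax for every $p>0$ when just-identified. With twice as many instruments as regressors and $p<d/2$, its best rate is exactly $n^{-p/(p+2\varsigma+3d/2)}$, which is polynomially suboptimal.

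## 1 Introduction

Conclusions about the shape of a demand curve, or about welfare measures computed from it, need error bounds that hold at all points at once. This paper studies such bounds in the NPIV model
$$Y_i=h_0(X_i)+u_i,\qquad E[u_i\mid W_i]=0, \tag{1}$$
given a random sample of size $n$. The regressor $X_i\in[0,1]^d$ is endogenous, $W_i$ is an instrument, and the law of $X_i$ given $W_i$ is unknown.

The benchmark is Chen and Christensen (2018, Theorems 3.1–3.2 and Corollary 3.1), hereafter CC. They build on the $L^2$ theory of Hall and Horowitz (2005), Blundell, Chen and Kristensen (2007) and Chen and Reiss (2011). When $h_0$ has smoothness $p$ and the model is mildly ill-posed of degree $\varsigma$, they show that series 2SLS attains the optimal sup-norm rate $(n/\log n)^{-p/(2(p+\varsigma)+d)}$.

Two side conditions enter their result. The first is $\tau_JJ\lesssim\sqrt n$, where $J$ is the sieve dimension and $\tau_J$ measures ill-posedness. At the optimal $J$ this means $p\ge d/2$, which excludes a Lipschitz function of three variables. The second is that $u_i$ has $2+d/(p+\varsigma)$ moments. Chen, Christensen and Kankanala (2021) attain the same rate with a data-driven $J$. Their search is confined to $\tau_JJ\sqrt{\log J}\lesssim\sqrt n$, which leaves out the optimal $J$ when $p<d/2$. Babii (2020) gives uniform rates for Tikhonov estimators under different conditions.

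We determine how much of these side conditions is due to the proof, how much to the estimator, and how much to the problem. Our first result concerns a new sieve estimator. If $u_i$ has a bounded conditional moment of order $q\in(1,2]$, it converges in sup-norm at the rate
$$\Big(\frac{\log n}{n}\Big)^{(1-1/q)\,p/(p+\varsigma+d/2)} .$$
We prove a matching lower bound. For $q=2$ this is the rate of CC. For $q<2$ we know of no earlier minimax result in this model. The upper bound holds for $p\ge\min(\varsigma,d/2)$. It holds for all $p>0$ if the number of instruments $K$ equals $J$, or if $X_i$ has a bounded density given $W_i$.

Our second result shows that, without one of these last two conditions, no estimator attains the classical rate when $p<\min(\varsigma,d/2)$.

Our third result concerns ordinary series 2SLS. With a bounded conditional density, the condition $\tau_JJ\lesssim\sqrt n$ can be relaxed to $\tau_J\sqrt J\lesssim\sqrt n$, up to logarithms. The price is an additional term $\tau_J^2J^{3/2}/n$. This term is absent when $K=J$ and is sharp when $K=2J$.

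Several of our tools are borrowed. The additional term is a sup-norm form of the many-instrument bias of Nagar (1959) and Bekker (1994). Lin, Su, Mou, Ding and Wainwright (2024) study the analogous dimension barrier for well-conditioned Z-estimators with light tails. Removing such bias by sample splitting goes back to Angrist and Krueger (1995), and our iteration is a stochastic approximation in the sense of Robbins and Monro (1951). Taking medians over groups is due to Nemirovsky and Yudin (1983). Devroye, Lerasle, Lugosi and Oliveira (2016) treat a scalar mean with $q\le2$ moments, and we follow their use of rare large outcomes in lower bounds. The choice of $J$ follows Lepski (1991), on a data-driven grid as in Chen, Christensen and Kankanala (2021).

Section 2 defines the estimators. Section 3 states the upper and lower bounds, and Section 4 concludes. Appendix A collects preliminaries, and Appendix B contains the proofs.

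## 2 Estimators

Let $J$ range over $J_j=2^{jd}$, $j\ge j_0$. Let $\Psi_J$ be the tensor-product Cohen–Daubechies–Vial wavelet space of dimension $J$ and regularity greater than $p\vee1$. Its scaling functions $\psi^J=(\psi_{J1},\dots,\psi_{JJ})'$ are orthonormal in $L^2[0,1]^d$. To each $J$ is attached an instrument space $B_K$ with basis $b^K$ and dimension $K=K(J)\ge J$. Put
$$\ell=\lceil\log n\rceil,\qquad \epsilon_n=(\ell/n)^{1-1/q}.$$

**Series 2SLS.** Let $\widehat h_J=\psi^{J\prime}\widehat c$, where $\widehat c$ is the 2SLS coefficient of $Y_i$ on $\psi_i=\psi^J(X_i)$ with instruments $b_i=b^K(W_i)$. Define
$$M_i=\begin{pmatrix}b_ib_i'&b_i\psi_i'\\ \psi_ib_i'&0\end{pmatrix},\qquad m_i=\begin{pmatrix}b_iY_i\\0\end{pmatrix}. \tag{2}$$
When $\sum_i M_i$ and $\sum_i b_ib_i'$ are invertible, $\widehat c$ consists of the last $J$ coordinates of $(\sum_i M_i)^{-1}\sum_i m_i$.

**The median estimator.** We solve the same system iteratively, with new observations at every step.

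1. Let $\widehat M$ be the average of $M_i$ over the first half of the sample.
2. From the second half form $\ell$ disjoint groups. Each group consists of $\ell$ batches of size $\lfloor n/(4\ell^2)\rfloor$, followed by one batch of size $\lfloor n/(4\ell)\rfloor$.
3. In each group start from $\theta_0=0$. With $\bar M_t,\bar m_t$ the averages over batch $t$, compute
$$\theta_t=\theta_{t-1}+\widehat M^{-1}(\bar m_t-\bar M_t\theta_{t-1}),\qquad t=1,\dots,\ell+1. \tag{3}$$
4. Let $\widetilde c$ be the coordinatewise median, across groups, of the last $J$ coordinates of $\theta_{\ell+1}$. Set $\widetilde h_J=\psi^{J\prime}\widetilde c$, or $\widetilde h_J=0$ if $\widehat M$ is singular.

**Choice of $J$.** Let $1/\widehat\tau_J$ be the smallest singular value of $(n^{-1}\sum_i b_ib_i')^{-1/2}(n^{-1}\sum_i b_i\psi_i')$, with $\widehat\tau_J=\infty$ if this is undefined. Put
$$\widehat\delta_J=\epsilon_n\sqrt J\,\Big(1\vee\max_{J'\le J}\widehat\tau_{J'}\Big),\qquad \widehat{\mathcal J}=\{J:\widehat\delta_J\le\ell^{-2}\}.$$
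For a constant $A$, let $\widehat J$ be the smallest $J\in\widehat{\mathcal J}$ such that
$$\|\widetilde h_J-\widetilde h_{J'}\|_\infty\le A\widehat\delta_{J'}\quad\text{for all }J'>J\text{ in }\widehat{\mathcal J}.$$
Set $\widetilde h=\widetilde h_{\widehat J}$, or $\widetilde h=0$ if $\widehat{\mathcal J}$ is empty.

## 3 Optimal sup-norm convergence rates

**Notation.** The norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The ball of radius $L$ in the Hölder space $B^p_{\infty,\infty}$ is $B_\infty(p,L)$, and $\alpha$ is a multi-index of order $|\alpha|<p$. Constants implicit in $\lesssim$ do not depend on $n$, $J$ or the law within the stated class.

**Sieve measure of ill-posedness.** Let $Th(w)=E[h(X_i)\mid W_i=w]$, and let $\Pi_K$ be the $L^2(W)$ projection onto $B_K$. Define
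$$\tau_J=\sup_{h\in\Psi_J\setminus\{0\}}\frac{\|h\|_2}{\|\Pi_KTh\|_{L^2(W)}},\qquad Q_Jh_0=\arg\min_{h\in\Psi_J}\|\Pi_KT(h_0-h)\|_{L^2(W)}.$$
Taking $h=1$ shows that $\tau_J\ge1$. The population 2SLS residual is $r_J=\Pi_KT(h_0-Q_Jh_0)$.

### 3.1 Upper bounds

Fix $C_0\ge1$, $\sigma>0$, $q\in(1,2]$ and $p,\varsigma,L>0$. The following conditions are imposed for every $J$.

**Assumption 1.** (i) $X_i$ has a density on $[0,1]^d$ with values in $[1/C_0,C_0]$; (ii) $E[b_ib_i']$ is nonsingular, and $\|g\|_\infty^2\le C_0J\|g\|^2_{L^2(W)}$ for all $g\in B_K$.

**Assumption 2.** $E[|u_i|^q\mid W_i]\le\sigma^q$.

**Assumption 3.** $h_0\in B_\infty(p,L)$, and:

- (i) $\tau_J\le C_0J^{\varsigma/d}$ (mildly ill-posed case) or $\tau_J\le C_0\exp(\frac12J^{\varsigma/d})$ (severely ill-posed case);
- (ii) $\tau_J\|r_J\|_{L^2(W)}\le C_0J^{-p/d}$;
- (iii) $\|h_0-Q_Jh_0\|_\infty\le C_0J^{-p/d}$.

**Assumption 4.** At least one of the following holds:

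- (a) $K=J$;
- (b) $X_i$ has a conditional density given $W_i$ that is bounded by $C_0$;
- (c) $p\ge d/2$;
- (d) the model is mildly ill-posed, $p\ge\varsigma$, and $\|\Pi_Kg\|_\infty\le C_0\|g\|_\infty$ for all bounded $g$.

Let $\mathcal P$ be the class of laws satisfying (1) and Assumptions 1–3. Let $\mathcal P^*$ be the subclass that also satisfies Assumption 4.

**Discussion of Assumptions.** For a suitable $C_0$, Assumptions 1–3 follow from those of CC's Corollary 3.1. Assumption 1(ii) holds for their spline, wavelet and cosine instruments, and it implies $K\le C_0J$. By their Lemma A.1, our $\tau_J$ has the same order as theirs. Assumptions 3(ii) and 3(iii) follow from their $L^2$ and $L^\infty$ stability conditions 4(ii) and 4(iii).

In the mildly ill-posed case CC impose 4(c); the other three alternatives are additions. The bound on $\Pi_K$ in 4(d) holds for spline and wavelet instruments under their density conditions (Huang, 2003; Chen and Christensen, 2015). Alternative 4(b) implies $\tau_J^2\gtrsim J$, see (A.8), so in the mild case it requires $\varsigma\ge d/2$.

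We first bound the stochastic error at a fixed $J$. The residual enters through
$$\omega_J=\|r_J\|_\infty+\tau_J\sup_{v\in\Psi_J,\ \|v\|_2=1}\big(E[v(X_i)^2r_J(W_i)^2]\big)^{1/2}.$$

**Lemma 3.1.** *Let Assumptions 1–3 hold.*

*(1) If $n$ is large and $\tau_J\sqrt J\epsilon_n\le2\ell^{-2}$, then with probability at least $1-2n^{-2}$,*
$$\|\widetilde h_J-Q_Jh_0\|_\infty\le C(1+\omega_J)\,\tau_J\sqrt J\,\epsilon_n.$$

*(2) We have $\omega_J\le CJ^{1/2-p/d}$. Under Assumption 4, $\omega_J\le C$.*

*Here $C$ depends only on $C_0,\sigma,d$ and the wavelet.*

Define
$$\rho_{n,\alpha}=\begin{cases}\epsilon_n^{(p-|\alpha|)/(p+\varsigma+d/2)}&\text{in the mildly ill-posed case,}\\ (\log n)^{-(p-|\alpha|)/\varsigma}&\text{in the severely ill-posed case.}\end{cases}$$

**Theorem 3.1.** *(1) There is $A_0$, depending only on $C_0,\sigma,d$ and the wavelet, such that for each $A\ge A_0$ and some $C<\infty$,*
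$$\sup_{\mathbb P\in\mathcal P^*}\mathbb P\big(\|\partial^\alpha\widetilde h-\partial^\alpha h_0\|_\infty>C\rho_{n,\alpha}\big)=O(1/n)\qquad\text{for all }|\alpha|<p.$$

*(2) In the severely ill-posed case, the same bound holds over all of $\mathcal P$ for $\widetilde h_J$, where $J$ is the largest sieve dimension not exceeding $((1-1/q)\log n)^{d/\varsigma}$.*

With $q=2$, Theorem 3.1 gives the rates of CC's Corollary 3.1(2.a) and (2.b) without any moment beyond the second. The estimator $\widetilde h$ uses $q$ and $A$. It does not use $p$, $\varsigma$ or the type of ill-posedness.

### 3.2 Lower bounds

Lower bounds require a specific instrument sieve. Fix an integer $\kappa\ge1$, and let $W=(W_1,W_2)$ take values in $[0,1]^d\times\{1,\dots,\kappa\}$, that is, in $\kappa$ unit cubes placed side by side. Let $B_K$ consist of the functions $g$ with $g(\cdot,w_2)\in\Psi_J$ for each $w_2$. Then $K=\kappa J$.

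All our lower bounds use this sieve and a sufficiently large $C_0$. They also use uniformly distributed $W$, so the bound on $\Pi_K$ in 4(d) holds.

**Theorem 3.2.** *For all $p,\varsigma>0$, $q\in(1,2]$, $\kappa\ge1$ and $|\alpha|<p$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\widehat g}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\widehat g-\partial^\alpha h_0\|_\infty\ge c\rho_{n,\alpha}\big)>0,$$
*where the infimum is over all estimators. If $\varsigma>d/2$ or the model is severely ill-posed, the supremum may be restricted to laws satisfying 4(b).*

Thus $\rho_{n,\alpha}$ is the minimax rate under each of 4(a), 4(c) and 4(d). It is also the minimax rate under 4(b), except possibly in the mild case with $\varsigma=d/2$. The next theorem shows that Assumption 4 cannot be dropped.

**Theorem 3.3.** *Consider the mildly ill-posed case with $q=\kappa=2$ and $p<\bar p:=\min(\varsigma,d/2)$. Put $\varsigma'=\varsigma(\varsigma+\bar p)/(\varsigma+p)$, which exceeds $\varsigma$. For $|\alpha|<p$ there is $c>0$ such that*
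$$\liminf_{n\to\infty}\inf_{\widehat g}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\widehat g-\partial^\alpha h_0\|_\infty\ge c\,n^{-(p-|\alpha|)/(2(p+\varsigma')+d)}\big)>0.$$

Theorems 3.1 and 3.3 together give the exact threshold.

**Corollary 3.1.** *Let $q=\kappa=2$. Over the mildly ill-posed laws in $\mathcal P$ that satisfy the bound on $\Pi_K$ in 4(d), the sup-norm rate $(n/\log n)^{-p/(2(p+\varsigma)+d)}$ is attainable if and only if $p\ge\min(\varsigma,d/2)$.*

### 3.3 Sharp rates for series 2SLS

We now turn to the estimator that CC study.

**Theorem 3.4.** *Let Assumptions 1–3 and 4(b) hold with $q=2$, and let $E|u_i|^{2+\delta}\le C_0$ for some $\delta>0$. Suppose that $\tau_J\sqrt{J\ell/n}\le\ell^{-2}$ and $J\ell=o(n^{\delta/(2+\delta)})$. Then, uniformly over such laws,*
$$\|\partial^\alpha\widehat h_J-\partial^\alpha h_0\|_\infty=J^{|\alpha|/d}\,O_p\Big(J^{-p/d}+\tau_J\sqrt{\frac{J\log n}{n}}+1\{K>J\}\,\frac{\tau_J^2J^{3/2}}{n}\Big).$$

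Substituting for $J$ gives the following rates.

**Corollary 3.2.** *Let the model be mildly ill-posed, and let the distributional conditions of Theorem 3.4 hold with $\delta>d/(p+\varsigma)$.*

*(1) If $K=J\asymp(n/\log n)^{d/(2(p+\varsigma)+d)}$, then series 2SLS attains the rate $\rho_{n,\alpha}$ for every $p>0$.*

*(2) If $K>J$, $p<d/2$ and $J\asymp n^{d/(p+2\varsigma+3d/2)}$, then $\|\widehat h_J-h_0\|_\infty=O_p(n^{-p/(p+2\varsigma+3d/2)})$.*

The rate in part (2) cannot be improved. In the next statement the loss is taken to be infinite when the 2SLS normal equations are singular.

**Theorem 3.5.** *Consider the mildly ill-posed case with $q=2$, $\kappa\ge2$ and $p<d/2<\varsigma$. There is $c>0$ with the following property. For every deterministic sequence of sieve dimensions $J$, there are laws $\mathbb P_n\in\mathcal P$, satisfying 4(b) and having bounded or Gaussian errors, such that*
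$$\mathbb P_n\big(\|\widehat h_J-h_0\|_\infty\ge c\,n^{-p/(p+2\varsigma+3d/2)}\big)\to1.$$

When $p<d/2$ we have $p+2\varsigma+3d/2>2(p+\varsigma)+d$. Hence CC's condition $p\ge d/2$ is necessary for the optimality of overidentified 2SLS. On the same class of laws, $\widetilde h$ is polynomially faster.

## 4 Conclusion

Finite conditional variance suffices for the classical sup-norm rate in NPIV regression, and fewer moments lead to the rates $\rho_{n,\alpha}$. The restriction $p\ge d/2$ is needed by overidentified 2SLS, whereas the threshold for the problem itself is $\min(\varsigma,d/2)$. Neither threshold applies to the median estimator under just-identification or a bounded conditional density.

Two questions remain open. We have not found the exact minimax rate in the setting of Theorem 3.3. We also do not adapt to $q$ or to the constants $C_0$ and $\sigma$.

## Appendix A. Preliminaries

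### A.1 Wavelet bases

The following facts are standard (Cohen, 2003; CC, Appendix E). The spaces $\Psi_J$ are nested and contain the constants, and $\sup_x\sum_k|\psi_{Jk}(x)|\lesssim\sqrt J$. Thus, for $h\in\Psi_J$,
$$\|h\|_\infty\lesssim\sqrt J\max_k|\langle h,\psi_{Jk}\rangle|\le\sqrt J\|h\|_2. \tag{A.1}$$

Let $P_J$ be the Lebesgue projection onto $\Psi_J$. For $h_0\in B_\infty(p,L)$ we have $\|\partial^\alpha(h_0-P_Jh_0)\|_\infty\lesssim J^{-(p-|\alpha|)/d}$. On $\Psi_J$ we have $\|\partial^\alpha h\|_\infty\lesssim J^{|\alpha|/d}\|h\|_\infty$ and $\|\nabla h\|_2\lesssim J^{1/d}\|h\|_2$. Consequently,
$$\|\partial^\alpha(h-h_0)\|_\infty\lesssim J^{|\alpha|/d}\big(\|h-h_0\|_\infty+J^{-p/d}\big),\qquad h\in\Psi_J. \tag{A.2}$$

Let $\Delta_j=\Psi_{J_j}\ominus\Psi_{J_{j-1}}$, and let $\Delta_{j_0}$ be the mean-zero part of the coarsest space. Each $\Delta_j$ has an orthonormal basis $\{\varphi_{jk}\}$ with $\sup_x\sum_k|\varphi_{jk}(x)|\lesssim J_j^{1/2}$ and $\|\varphi_{jk}\|_1\lesssim J_j^{-1/2}$. For $h\in\Delta_j$ we have $\|h\|_{B^p_{\infty,\infty}}\lesssim2^{jp}\|h\|_\infty$.

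For a fixed integer $c_0$ and large $j$, partition $[0,1]^d$ into cubes of side $2^{c_0-j}$, called $j$-cubes. Choose $c_0$ so that each $j$-cube $V$ contains the support of an interior wavelet $\varphi_V\in\Delta_j$. This wavelet has mean zero, and $\|\partial^\alpha\varphi_V\|_\infty\asymp2^{j(|\alpha|+d/2)}$.

Let $\mathsf E_j$ denote averaging over $j$-cubes. For $h\in\Psi_{J_l}$, Poincaré's inequality gives $\|h-\mathsf E_jh\|_2\lesssim2^{l-j}\|h\|_2$. Treating separately the cases where $j-l$ is above and below a large constant, we get
$$\|\mathsf E_jh\|_2^2+2^{-j\varsigma}\|h\|_2^2\gtrsim2^{-(l\wedge j)\varsigma}\|h\|_2^2,\qquad h\in\Psi_{J_l}. \tag{A.3}$$

### A.2 Probability inequalities

We use four published results.

- **Tropp (2012, Theorem 1.6).** Let $S$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $b$, with $\|ESS'\|\vee\|ES'S\|\le v$. Then $\mathbb P(\|S\|>t)\le(d_1+d_2)\exp\{-t^2/(2v+2bt/3)\}$.
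- **Freedman (1975).** A scalar martingale $S$ started at zero, with increments bounded by $b$ and total conditional variance at most $v$, satisfies $\mathbb P(|S|>t)\le2\exp\{-t^2/(2v+2bt)\}$.
- **von Bahr and Esseen (1965).** The mean $\bar\zeta$ of $m$ independent copies of $\zeta$ satisfies $\|\bar\zeta-E\zeta\|_{L^q}\le4m^{-(1-1/q)}\|\zeta\|_{L^q}$.
- **Tsybakov (2009, Theorems 2.2 and 2.5).** Suppose $N+1$ parameters are $2s$-separated. Suppose the Kullback–Leibler divergence of each sampling law from the first is at most $\frac1{10}\log N$ with $N\to\infty$, or at most $1$ with $N=1$. Then the minimax probability of an error of at least $s$ is bounded away from zero.

### A.3 A normalized system

Fix $J$ and write $\tau,r,\omega$ for $\tau_J,r_J,\omega_J$. The function $\widehat h_J$, and the function produced by each group in (3), do not depend on the bases chosen for $\Psi_J$ and $B_K$.

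Choose a basis $b$ of $B_K$ that is orthonormal in $L^2(W)$. Choose a basis $\phi$ of $\Psi_J$ that is orthonormal for the norm $\|\Pi_KT\cdot\|_{L^2(W)}$. Then $U=E[b_i\phi_i']$ has orthonormal columns. In these bases,
$$M:=EM_i=\begin{pmatrix}I&U\\U'&0\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}I-UU'&U\\U'&-I\end{pmatrix}.$$
The eigenvalues of $M$ lie in $\{1,(1\pm\sqrt5)/2\}$. So $\|M^{-1}\|\le2$, and every matrix within $1/4$ of $M$ has an inverse of norm at most $4$.

For $z=(z_1,z_2)\in\mathbb R^{K+J}$ put $g_z=z_1'b$ and $v_z=z_2'\phi$. Inside expectations, $g_z$ and $r$ are evaluated at $W_i$, and $v_z$ at $X_i$. We have
$$\|g_z\|_{L^2(W)}\le|z|,\quad\|v_z\|_2\le\tau|z|,\quad\|g_z\|_\infty\lesssim\sqrt J|z|,\quad\|v_z\|_\infty\lesssim\tau\sqrt J|z|. \tag{A.4}$$
In particular $|b_i|\lesssim\sqrt J$ and $|\phi_i|\lesssim\tau\sqrt J$. Since $M_iz=(b_i(g_z+v_z),\,\phi_ig_z)$, it follows that
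$$\|M_i\|\lesssim\tau J,\qquad E|M_iz|^2\lesssim\tau^2J|z|^2. \tag{A.5}$$
By Tropp's inequality, an average $\bar M$ of $m$ of these matrices satisfies
$$\mathbb P(\|\bar M-M\|>t)\lesssim J\exp\{-cmt^2/(\tau^2J)\},\qquad0<t\le1. \tag{A.6}$$

Define $\theta$ by $g_\theta=r$ and $v_\theta=Q_Jh_0$. The vectors
$$\xi_i=m_i-M_i\theta=\big(b_ie_i,\,-\phi_ir(W_i)\big),\qquad e_i=u_i+(h_0-Q_Jh_0)(X_i)-r(W_i),$$
have mean zero, by the definition of $r$ and the first-order condition for $Q_Jh_0$. Hence $|\theta|\le2|Em_i|\le2\|h_0\|_\infty$.

For $\varphi\in\Psi_J$ with $\|\varphi\|_2=1$, put $a_\varphi=\tau^{-1}(0,\int\phi\varphi)$. Then
$$|a_\varphi|\le1,\qquad\langle v_z,\varphi\rangle=\tau a_\varphi'z. \tag{A.7}$$

Finally, under 4(b), Bessel's inequality applied to the conditional density $f$ gives
$$J/\tau^2\le\sum_k\|T\psi_{Jk}\|^2_{L^2(W)}\le E\int f(x\mid W)^2\,dx\le C_0. \tag{A.8}$$

## Appendix B. Proofs

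### B.1 Proofs for Section 3.1

**Proof of Lemma 3.1.** *Result (1).* We have $\epsilon_n\ge\sqrt{\ell/n}$, so $J\le n$. By (A.6), with probability at least $1-n^{-2}$,
$$\|\widehat M-M\|\lesssim\tau\sqrt{J\ell/n}\lesssim\ell^{-2}.$$
Condition on such an $\widehat M$. Then $\|\widehat M^{-1}\|\le4$ and $\|I-\widehat M^{-1}M\|\lesssim\ell^{-2}$.

Within a group, let $n_t$ be the size of batch $t$ and put $z_t=\theta_t-\theta$. By (3),
$$z_t=(I-\widehat M^{-1}M)z_{t-1}+\widehat M^{-1}\bar\xi_t-\widehat M^{-1}(\bar M_t-M)z_{t-1}.$$
We track the largest moment in a fixed direction,
$$N_t=\sup_{|y|\le1}\|y'z_t\|_{L^q}.$$
Working with $N_t$ instead of $|z_t|$ avoids the loss of a factor $\sqrt J$.

Let $|y|\le1$. Since $y'\xi_i=g_ye_i-v_yr$ and $q\le2$, Assumptions 2 and 3(iii) and (A.4) give
$$\|y'\xi_i\|_{L^q}\le\sigma+C_0+\omega.$$
An observation $i$ in batch $t$ is independent of $z_{t-1}$. Conditioning on that observation and using (A.5),
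$$\|y'M_iz_{t-1}\|_{L^q}\le(E|M_iy|^q)^{1/q}N_{t-1}\lesssim\tau\sqrt J\,N_{t-1}.$$
Apply the von Bahr–Esseen inequality to each batch average, conditionally on $z_{t-1}$, and then integrate. Since $n_t^{-(1-1/q)}\lesssim\epsilon_n\sqrt\ell$, we obtain
$$N_t\le\varrho N_{t-1}+C(1+\omega)\,n_t^{-(1-1/q)},\qquad\varrho\lesssim\ell^{-2}+\tau\sqrt J\epsilon_n\sqrt\ell\lesssim\ell^{-3/2}.$$

For large $n$ we have $\varrho^\ell N_0\le1/n$, so $N_\ell\lesssim(1+\omega)\epsilon_n\sqrt\ell$. The last batch has size of order $n/\ell$. Therefore $N_{\ell+1}\lesssim(1+\omega)\epsilon_n$.

By (A.7) and Markov's inequality, for a large $C$ the coefficient of $\psi_{Jk}$ in $v_{z_{\ell+1}}$ exceeds $C(1+\omega)\tau\epsilon_n$ in absolute value with probability at most $e^{-8}$. The groups are independent given $\widehat M$. So at least half of them have such an error with probability at most $2^\ell e^{-4\ell}\le n^{-3}$. A union bound over $k$ and (A.1) prove the result.

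*Result (2).* We always have
$$\omega\lesssim\tau\|r\|_\infty\lesssim\sqrt J\,\tau\|r\|_{L^2(W)}\lesssim J^{1/2-p/d},$$
which also covers 4(c). Under 4(a), $\Pi_KT$ maps $\Psi_J$ onto $B_K$, so $r=0$. Under 4(b), $E[v^2r^2]\le C_0\|v\|_2^2\|r\|^2_{L^2(W)}$, and (A.8) gives $\|r\|_\infty\lesssim\tau\|r\|_{L^2(W)}$. Thus $\omega\lesssim J^{-p/d}$. Under 4(d),
$$\tau\|r\|_\infty\lesssim\tau\|h_0-Q_Jh_0\|_\infty\lesssim J^{(\varsigma-p)/d}\le1.\qquad∎$$

**Proof of Theorem 3.1.** Result (2) follows from Lemma 3.1, Assumption 3(iii) and (A.2). Indeed, for the stated $J$ the stochastic term is polynomially small in $n$.

For Result (1), apply Tropp's inequality to $b_ib_i'$ and $b_i\psi_i'$, with $b$ orthonormal. These matrices have norm and second moments of order $J$, and means of bounded norm. Singular values are Lipschitz in the spectral norm. So with probability $1-O(1/n)$,
$$|\widehat\tau_J^{-1}-\tau_J^{-1}|\lesssim\sqrt{J\ell/n}\qquad\text{for all }J\le n/\ell^2.$$
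In this range, $\widehat\tau_J/\tau_J\in[\frac12,2]$ whenever $(\tau_J\wedge\widehat\tau_J)\sqrt J\epsilon_n\le\ell^{-2}$. Every $J\in\widehat{\mathcal J}$ lies in this range, and so satisfies the condition of Lemma 3.1.

There are $O(\ell)$ dimensions satisfying that condition. Hence, with probability $1-O(1/n)$, we also have
$$\|\widetilde h_J-h_0\|_\infty\le C_1(\widehat\delta_J+J^{-p/d})\qquad\text{for all }J\in\widehat{\mathcal J}. \tag{B.1}$$
Work on these events, and take $A_0=4C_1$.

In the mild case let $J_*$ be the largest $J$ with $2C_0J^{(p+\varsigma+d/2)/d}\epsilon_n\le1$. In the severe case let $J_*$ be the dimension in Result (2). For large $n$ we have $\widehat\delta_{J_*}\le J_*^{-p/d}\wedge\ell^{-2}$.

Let $J_-\ge J_*$ be the largest element of $\widehat{\mathcal J}$ with $\widehat\delta_J\le J^{-p/d}$, and put $J_+=2^dJ_-$. For $J'\ge J_+$ in the grid, the right side of (B.1) is at most $2C_1\widehat\delta_{J'}$. Since $\widehat\delta_J$ increases with $J$, this gives $\widehat J\le J_+$.

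If $\widehat J\le J_-$, then $\|\widetilde h-h_0\|_\infty\le(A+2C_1)J_-^{-p/d}$. If $\widehat J=J_+$, then $J_-$ was rejected, so for some $J'\ge J_+$,
$$A\widehat\delta_{J'}<2C_1J_-^{-p/d}+2C_1\widehat\delta_{J'}.$$
This gives $\widehat\delta_{J_+}\le\widehat\delta_{J'}\le J_-^{-p/d}$, and (B.1) yields the same bound.

In both cases $\widetilde h\in\Psi_{J_+}$. By (A.2), the error in the derivative is $\lesssim J_-^{-(p-|\alpha|)/d}\le J_*^{-(p-|\alpha|)/d}\asymp\rho_{n,\alpha}$. ∎

### B.2 Proofs for Section 3.2

Throughout, $W$ is uniform, and we specify the law of $X$ given $W$ through the Markov operator $T$. We write $(f\otimes g)h=f\langle g,h\rangle$, and $|D|$ is the Lebesgue measure of a set $D$. Unless stated otherwise, $Th$ depends only on $w_1$.

**A design with bounded density.** Apply the orthogonal discrete cosine matrix to the basis $\{\varphi_{jk}\}$. Its entries are at most $(2/\dim\Delta_j)^{1/2}$ in absolute value. This gives an isometry $O_j$ of $\Delta_j$ with $\|O_j\varphi_{jk}\|_\infty\lesssim1$.

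Let $\nu_j=c2^{-j\varsigma}$ with $\varsigma>d/2$ in the mild case, and $\nu_j=c\exp(-\frac122^{j\varsigma})$ in the severe case. For small $c$,
$$f(x\mid w)=1+\sum_j\nu_j\sum_k\varphi_{jk}(x)\,(O_j\varphi_{jk})(w_1) \tag{B.2}$$
is a conditional density with values in $[3/4,5/4]$, and $X$ is uniform. Here $T=\nu_jO_j$ on $\Delta_j$. It follows that $\tau_{J_j}=1/\nu_j$, $Q_J=P_J$ and $r_J=0$. So Assumptions 1, 3 and 4(b) hold for every $h_0\in B_\infty(p,L)$.

**Proof of Theorem 3.2.** Let $t=c2^{-j(p+d/2)}$ with $c$ small. Let $\nu$ be of order $2^{-j\varsigma}$ in the mild case and $\exp(-\frac122^{j\varsigma})$ in the severe case.

For each large $j$ we construct a design and functions $h^0=0,h^1,\dots,h^N$ that satisfy Assumptions 1 and 3, and such that
$$\log N\gtrsim j,\qquad\|Th^k\|_\infty\lesssim t\nu,\qquad\|\partial^\alpha(h^k-h^{k'})\|_\infty\gtrsim2^{-j(p-|\alpha|)}\quad(k\ne k'). \tag{B.3}$$
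If $\varsigma>d/2$ or the model is severely ill-posed, take the design (B.2) and the functions $t\varphi_V$. Steps 1 and 2 cover the mild case for every $\varsigma>0$.

*Step 1: a design that spreads out a spike.* Fix an integer $m\ge1$ with $m+1>3d/(2\varsigma)$. Let $N$ be the largest power of two such that $2N^{m+1}$ does not exceed the number of $j$-cubes. Choose disjoint sets $D_0,\dots,D_m$, where $D_i$ is a union of $N^{i+1}$ such cubes. Then $|D_m|\asymp1$.

Let $\chi_{0,1},\dots,\chi_{0,N}$ be the wavelets $\varphi_V$ with $V\subset D_0$. For $i\ge1$ and $k\le N$, let
$$\chi_{i,k}=N^{-(i+1)/2}\sum_{V\subset D_i}\pm\varphi_V,$$
with signs from the $k$th row of a Hadamard matrix. The $\chi_{i,k}$ are orthonormal. So $\mathsf S=\sum_{i=1}^m\sum_k\chi_{i-1,k}\otimes\chi_{i,k}$ has norm one.

Let $\mathsf Gh$ equal the mean of $h$ over $D_i$ on the set $D_{i-1}$, for $1\le i\le m$, and equal $\mathsf E_jh$ elsewhere. With $\nu=2^{-j\varsigma}$, put
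$$T=(\tfrac34-\nu)\mathsf E_j+\tfrac14\mathsf G+\nu(I-\tfrac12\mathsf S).$$
For $w_1\in D_{i-1}$ and $x\in D_i$, the kernel of $\mathsf S$ is $O(N^{3/2}/|D_i|)$ and that of $\mathsf G$ is $1/|D_i|$. The kernel of $\mathsf S$ vanishes elsewhere. Since $\nu N^{3/2}\to0$, the operator $T$ is positive for large $j$. Also $T1=1$, and the density of $X$ lies in $[3/4,5/4]$.

The function $\mathsf Gh$ is constant on $j$-cubes, and $\|\mathsf Gh\|_2\le\sqrt2\|\mathsf E_jh\|_2$. Therefore, for large $j$,
$$\langle Th,h\rangle\ge\tfrac14\|\mathsf E_jh\|_2^2+\tfrac\nu2\|h\|_2^2.$$
On $\Psi_{J_l}$ we have $\langle Th,h\rangle\le\|\Pi_KTh\|_{L^2(W)}\|h\|_2$. So (A.3) gives $\tau_{J_l}\lesssim2^{(l\wedge j)\varsigma}$ for every $l$.

*Step 2: the alternatives.* Put $h^k=t\sum_{i=0}^m2^i\chi_{i,k}$. For small $c$ these functions belong to $B_\infty(p,L)$. Both $\mathsf E_j$ and $\mathsf G$ annihilate them, and the remaining sum telescopes:
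$$Th^k=t\nu2^m\chi_{m,k}.$$
Since $\|\chi_{m,k}\|_\infty\lesssim1$, this gives the second part of (B.3). The third part follows by restricting to $D_0$.

For $l\ge j$ we have $h^k\in\Psi_{J_l}$, so Assumptions 3(ii) and 3(iii) are trivial. For $l<j$ they follow from
$$\tau_{J_l}\|r_{J_l}\|_{L^2(W)}\le\tau_{J_l}\|Th^k\|_{L^2(W)}\lesssim t,\qquad\|Q_{J_l}h^k\|_\infty\lesssim J_l^{1/2}\tau_{J_l}\|Th^k\|_{L^2(W)}\lesssim2^{-jp}.$$

*Step 3: the outcomes.* Let $\pi=c_1\ell/n$ in the mild case and $\pi=1/n$ in the severe case. Put $y_n=(\sigma/2)\pi^{-1/q}$.

By (B.3) we can choose $j$ so that $\|Th^k\|_\infty\le\pi y_n$ for all $k$, with $2^{-j(p+\varsigma+d/2)}\asymp\epsilon_n$ in the mild case and $2^j\asymp(\log n)^{1/\varsigma}$ in the severe case. Under hypothesis $k$ let
$$\mathbb P(Y=\pm y_n\mid X,W)=\tfrac12\big(\pi\pm Th^k(W)/y_n\big),\qquad\mathbb P(Y=0\mid X,W)=1-\pi.$$
Then $u=Y-h^k(X)$ satisfies $E[u\mid W]=0$. For large $n$ it also satisfies
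$$E[|u|^q\mid W]^{1/q}\le\sigma/2+\|h^k\|_\infty\le\sigma.$$

For one observation, the $\chi^2$ divergence from hypothesis $0$ is $E[(Th^k)^2]/(\pi y_n^2)\le\pi$. So the Kullback–Leibler divergence of the sample is at most $n\pi$. This is below $\frac1{10}\log N$ for small $c_1$ and large $n$. The separation in (B.3) is of order $\rho_{n,\alpha}$, and Tsybakov's bound applies. ∎

**Proof of Theorem 3.3.** We build two laws, indexed by $\vartheta\in\{0,1\}$. They differ in both $T$ and the structural function.

*Step 1: ingredients.* Let $j'=\lceil j(\varsigma+\bar p)/(\varsigma+p)\rceil$, which exceeds $j$. Let $N=\lfloor c2^{2j\bar p}\rfloor$ with $c$ small. Since $2\bar p\le d$, we can choose disjoint sets $D_0,D_1,D_2$ consisting of $1$, $N$ and $N$ of the $j$-cubes, respectively.

Let $\varphi=\varphi_{D_0}\in\Delta_j$. For $i=1,2$, let $\chi_i\in\Delta_{j'}$ be the $L^2$-normalized sum of the wavelets attached to the $j'$-cubes in $D_i$. Then $\|\chi_i\|_\infty\lesssim|D_i|^{-1/2}$. Let $\Gamma$ be the Lebesgue projection onto the span of $\varphi,\chi_1,\chi_2$. It maps every $\Psi_J$ into itself.

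Let $f_1,f_2,f_3\in\Delta_j$ be the wavelets of three distinct $j$-cubes, with union $D_3$. Put
$$\mu=c2^{-j\varsigma},\quad\nu=c2^{-j'\varsigma},\quad t=c2^{-j(p+d/2)},\quad s=c|D_1|^{1/2}2^{-j'p},\quad\eta=\mu t/s.$$
We have $t/s\asymp2^{(j'-j)p-j\bar p}$. This tends to zero, because $p(\bar p-p)/(\varsigma+p)<\bar p$. So $t\le s$ and $\eta\le\mu$ for large $j$. The definition of $j'$ also gives
$$\eta2^{-jd/2}\asymp t\,2^{-j(\varsigma+\bar p)+j'p}\asymp t\nu. \tag{B.4}$$

*Step 2: the designs.* Let $\mathsf E$ denote averaging over the partition formed by $D_1$, $D_2$ and the rest of $[0,1]^d$. On $D_3$, let $\mathsf Gh$ be the average of the three means of $h$ over $D_0,D_1,D_2$. Off $D_3$, let $\mathsf Gh=\int h$. Define $T_\vartheta$ on $w_2=1$ and $w_2=2$, respectively, by
$$T^{(1)}=\tfrac12\mathsf E_j+(\tfrac12-\mu)\mathsf E+\mu(I-\Gamma),$$
$$T^{(2)}_\vartheta=\mathsf G+\mu f_1\otimes(\varphi+\chi_2)+f_2\otimes(\mu\chi_1+\vartheta\eta\varphi)+\nu f_3\otimes\chi_2.$$

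Both operators fix the constants. For large $j$, the kernels of the first two terms of $T^{(1)}$ dominate that of $\mu\Gamma$, so $T^{(1)}$ is positive.

For $w_1\in D_3$ and $x\in D_i$, $i\le2$, the kernel of $\mathsf G$ is $1/(3|D_i|)$. There the kernel of $T_\vartheta^{(2)}-\mathsf G$ is $O(\mu\sqrt N/|D_i|)$, and elsewhere it vanishes. Since $\bar p\le\varsigma$, we have $\mu\sqrt N\le c^{3/2}$. So for small $c$ the kernel of $T_\vartheta^{(2)}$ is at least half that of $\mathsf G$.

The density of $X$ equals $1$ given $W_2=1$ and is at most $2$ given $W_2=2$. Thus Assumption 1 holds.

*Step 3: Assumption 3.* The operators $\mathsf E_j$, $\mathsf E$ and $\mathsf G$ annihilate the range of $\Gamma$. Hence $T_\vartheta\Gamma h$ vanishes on $w_2=1$ and lies in the span of $f_1,f_2,f_3$ on $w_2=2$. At sieve dimension $J_l$, the projection $\Pi_K$ fixes this function if $l\ge j$ and annihilates it otherwise.

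On $w_2=2$, the function $T_\vartheta(I-\Gamma)h$ is constant on $j$-cubes, and so is orthogonal to each $f_i$. Therefore, with norms in $L^2(W)$,
$$\|\Pi_KT_\vartheta h\|^2=\|\Pi_KT_\vartheta\Gamma h\|^2+\|\Pi_KT_\vartheta(I-\Gamma)h\|^2. \tag{B.5}$$

Let $h\in\Psi_{J_l}$ and $h^\perp=(I-\Gamma)h$. We have
$$\langle T^{(1)}h^\perp,h^\perp\rangle\ge\tfrac12\|\mathsf E_jh^\perp\|_2^2+\mu\|h^\perp\|_2^2.$$
By (A.3), the last norm in (B.5) is $\gtrsim2^{-(l\wedge j)\varsigma}\|h^\perp\|_2$.

If $l<j$, then $\Gamma h=0$. If $j\le l<j'$, then $\Gamma h$ is a multiple of $\varphi$, and the first norm on the right of (B.5) is $\gtrsim\mu\|\Gamma h\|_2$. If $l\ge j'$, that norm is $\gtrsim\nu\|\Gamma h\|_2$. To see this, note that the matrix of $T^{(2)}_\vartheta$ from $(\varphi,\chi_1,\chi_2)$ to $(f_1,f_2,f_3)$ is
$$\begin{pmatrix}\mu&0&\mu\\\vartheta\eta&\mu&0\\0&0&\nu\end{pmatrix},$$
whose inverse has norm $O(1/\nu)$. This proves 3(i), and it shows that $\tau_{J_l}\lesssim1/\mu$ for $l<j'$.

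Now put
$$h^\vartheta=s\chi_1+\vartheta t(\varphi-\chi_2),$$
which belongs to $B_\infty(p,L)$ for small $c$. We claim that $Q_{J_l}h^\vartheta=P_{J_l}h^\vartheta$ under $T_\vartheta$, for every $l$. This is trivial for $l\ge j'$. For $l<j$ both sides vanish, by (B.5). For $j\le l<j'$, (B.5) reduces the claim to the first-order condition
$$\big\langle T^{(2)}_\vartheta\varphi,\;T^{(2)}_\vartheta(s\chi_1-\vartheta t\chi_2)\big\rangle=\vartheta(\eta\mu s-\mu^2t)=0,$$
which holds by the choice of $\eta$.

The claim gives 3(iii). It also gives 3(ii), because $T_\vartheta$ has norm $O(\mu)$ on the range of $\Gamma$, and hence
$$\tau_{J_l}\|r_{J_l}\|_{L^2(W)}\lesssim\|h^\vartheta-P_{J_l}h^\vartheta\|_2\lesssim J_l^{-p/d}.$$

*Step 4: testing.* Let $Y=T_\vartheta h^\vartheta(W)+(\sigma/2)\zeta$, where $\zeta$ is an independent standard normal variable. Then (1) and Assumption 2 hold for large $j$.

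By Step 2, the $\chi^2$ divergence between the two laws of $(X,W)$ is $O(\eta^2|D_0|)$. The difference of the conditional means of $Y$ is $t\eta f_2-t\nu f_3$ on $w_2=2$, and zero on $w_2=1$. By (B.4) and $t\lesssim2^{-jd/2}$, the Kullback–Leibler divergence of the sample is
$$O(nt^2\nu^2)=O\big(n2^{-j(2(p+\varsigma')+d)}\big).$$
Choose $2^j\asymp n^{1/(2(p+\varsigma')+d)}$ so that this is at most one. Restricting to $D_0$ shows that $\|\partial^\alpha(h^1-h^0)\|_\infty\gtrsim2^{-j(p-|\alpha|)}$. The two-point bound completes the proof. ∎

### B.3 Proofs for Section 3.3

**Proof of Theorem 3.4.** We use the notation of Appendix A.3. By the hypotheses and (A.8),
$$\sqrt J\lesssim\tau,\quad\frac{\tau^2J}{n}\le\ell^{-5},\quad J\lesssim\sqrt n\,\ell^{-5/2},\quad\|r\|_{L^2(W)}\lesssim\frac1\tau,\quad\|r\|_\infty\lesssim\frac{\sqrt J}{\tau}\lesssim1. \tag{B.6}$$
By 4(b), we also have $E[v_z^2\mid W]\lesssim\tau^2|z|^2$ for fixed $z$.

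*Step 1: truncation.* Put $\beta=\sqrt{n/(J\ell)}$. Then $n\mathbb P(|u_i|>\beta)\le nC_0\beta^{-2-\delta}\to0$. So we may replace $u_i$ by $u_i1\{|u_i|\le\beta\}$ in $e_i$ and $\xi_i$. By the conditional Cauchy–Schwarz inequality, after this replacement
$$|E\xi_i|\le\sigma\,\mathbb P(|u_i|>\beta)^{1/2}=o(n^{-1/2}).$$
Moreover $|e_i|\lesssim\beta$, $E[e_i^2\mid W_i]\lesssim1$, $|\xi_i|\lesssim\sqrt n$ and $E|\xi_i|^2\lesssim J$.

Let $\bar M,\bar\xi$ be the full-sample averages. Put $\bar M_{-i}=\bar M-M_i/n$ and $\bar\xi_{-i}=\bar\xi-\xi_i/n$. The event
$$\mathcal G_i=\big\{\|\bar M_{-i}-M\|\le1/\ell,\ \ |\bar\xi_{-i}|\le1/(\ell\tau)\big\}$$
does not depend on observation $i$. Tropp's inequality and (B.6) give $\mathbb P(\mathcal G_i^c)\lesssim\exp(-c\ell^{3/2})$. For large $n$, $\mathcal G_i$ implies $\|\bar M-M\|\le1/4$, whatever the value of observation $i$.

Fix $a=a_\varphi$ as in (A.7), and define
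$$F=a'\bar M^{-1}\bar\xi\;1\{\|\bar M-M\|\le1/4\}.$$
Then $|F|\lesssim\sqrt n$. On an event of probability tending to one that does not depend on $\varphi$, we have $\langle\widehat h_J-Q_Jh_0,\varphi\rangle=\tau F$.

*Step 2: the effect of one observation.* On $\mathcal G_i$ put $R=\bar M_{-i}^{-1}$, $y=Ra$ and $z=R\bar\xi_{-i}$. Then $|y|\le4$ and $|z|\le4/\tau$.

Let $Z$ be the matrix with columns $(b_i,0)$ and $(0,\phi_i)$. Then $M_i=Z\Omega Z'$ with $\Omega=\begin{pmatrix}1&1\\1&0\end{pmatrix}$, and $\xi_i=Z(e_i,-r)'$. Put $H=Z'RZ/n$, so that $\|H\|\lesssim\tau^2J/n=o(1)$. Since $\bar MRZ=Z(I+\Omega H)$, we have $\bar M^{-1}Z=RZ\Theta$, where
$$\Theta=(I+\Omega H)^{-1}=\frac1{\det(I+\Omega H)}\begin{pmatrix}1+H_{12}&-H_{12}-H_{22}\\-H_{11}&1+H_{11}+H_{12}\end{pmatrix}.$$

Let $G$ and $S$ be the upper blocks of $\bar M_{-i}$. The upper left block of $R$ is
$$R_{11}=G^{-1}-G^{-1}S(S'G^{-1}S)^{-1}S'G^{-1}.$$
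It is positive semidefinite, of rank $K-J$ and norm at most $4$. Write $E_i$ for integration over observation $i$. Then $H_{11}=b_i'R_{11}b_i/n$ satisfies
$$0\le H_{11}\lesssim J/n,\qquad E_iH_{11}\le4(K-J)/n.$$
Conditioning on $W_i$ and using 4(b) gives $E_iH_{12}^2\lesssim\tau^2J/n^2$. The determinant is $1+O(H_{11}+|H_{12}|)$. Hence
$$|\Theta_{11}-1|+|\Theta_{22}-1|\lesssim H_{11}+|H_{12}|,\qquad|\Theta_{12}|\lesssim\frac{\tau^2J}n,\qquad\Theta_{21}=-(1+o(1))H_{11}. \tag{B.7}$$

*Step 3: concentration.* On $\mathcal G_i$ we have $\bar M(\bar M^{-1}\bar\xi-z)=(\xi_i-M_iz)/n$. Therefore
$$n(F-a'z)=(g_y,v_y)\,\Theta\begin{pmatrix}e_i-g_z-v_z\\-r-g_z\end{pmatrix}.$$
By (B.6), $|v_y\Theta_{21}|\lesssim\tau J^{3/2}/n\lesssim1$. It follows that
$$n|F-a'z|\lesssim(1+|g_y|)\,|e_i-g_z-v_z|+(|g_y|+|v_y|)\,|r+g_z|.$$

Like $r$, the function $g_z$ has $L^2(W)$ norm $O(1/\tau)$ and sup-norm $O(\sqrt J/\tau)$. Also $E_i[v_z^2\mid W_i]\lesssim1$ and $E_i[v_y^2\mid W_i]\lesssim\tau^2$. So the right side has second moment $O(1)$ under $E_i$. By (A.4) and (B.6), it is also bounded by $C(\sqrt J\beta+J)\lesssim\sqrt{n/\ell}$.

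Let $\mathcal F_i$ be generated by the first $i$ observations. Then
$$F-EF=\sum_iE\big[1_{\mathcal G_i}(F-E_iF)\mid\mathcal F_i\big]+\sum_iE\big[1_{\mathcal G_i^c}(F-E_iF)\mid\mathcal F_i\big].$$
The second sum has $L^1$ norm smaller than any power of $1/n$. Neither $\mathcal G_i$ nor $a'z$ depends on observation $i$. So the first sum is a martingale with increments $O((n\ell)^{-1/2})$ and total conditional variance $O(1/n)$. Freedman's and Markov's inequalities give, for a large $C$,
$$\mathbb P\big(|F-EF|>C\sqrt{\ell/n}\big)=O(n^{-2}). \tag{B.8}$$

*Step 4: the mean.* By exchangeability, and with the notation of Step 2 for $i=1$,
$$EF=E\big[1_{\mathcal G_1}a'\bar M^{-1}\xi_1\big]+O(n^{-1})=E\big[1_{\mathcal G_1}(g_y,v_y)\,\Theta\,(e_1,-r)'\big]+O(n^{-1}).$$
Write $\Theta=I+(\Theta-I)$. The identity contributes $E[1_{\mathcal G_1}y']\,E\xi_1=o(n^{-1/2})$. By (B.7) and the Cauchy–Schwarz inequality, the diagonal of $\Theta-I$ contributes $O(J/n+\tau\sqrt J/n)=O(n^{-1/2})$. The entry $\Theta_{12}$ contributes $O(\tau^2J\|r\|_{L^2(W)}/n)$. Thus
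$$EF=E\big[1_{\mathcal G_1}v_y\Theta_{21}e_1\big]+O\big(n^{-1/2}+\tau^2J\|r\|_{L^2(W)}/n\big). \tag{B.9}$$

Since $E_1[|v_ye_1|\mid W_1]\lesssim\tau$, the first term is $O(\tau(K-J)/n)$. Recall that $r=0$ when $K=J$. We conclude that
$$|EF|\lesssim n^{-1/2}+1\{K>J\}\,\tau J/n.$$
Apply this bound and (B.8) to each $\varphi=\psi_{Jk}$, and take a union bound. The theorem follows from (A.1), Assumption 3(iii) and (A.2). ∎

**Proof of Theorem 3.5.** Write $J=J_j$ and $J^\circ=n^{d/(p+2\varsigma+3d/2)}$. We distinguish three ranges of $J$. In each we use the bound $\|h\|_\infty\gtrsim\sqrt J\,|\langle h,\varphi\rangle|$, which holds for any wavelet $\varphi$ in $\Delta_j$ or $\Delta_{j+1}$.

*Case 1: $J\le J^\circ$.* Use the design (B.2), errors $u=0$, and $h_0=c2^{-j(p+d/2)}\varphi$ for a wavelet $\varphi\in\Delta_{j+1}$. Since $\widehat h_J$ is orthogonal to $\varphi$, the error is $\gtrsim J^{-p/d}\ge(J^\circ)^{-p/d}$.

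*Case 2: $J>J^\circ$ and $J^{1+2\varsigma/d}\le n\ell^{-7}$.* Let $\varphi=\varphi_V$ for one $j$-cube $V$. Let $\chi$ be the normalized sum of the wavelets of all other $j$-cubes, so that $\|\chi\|_\infty\lesssim1$.

Add the term $\nu_j\chi(x)(O_j\varphi)(w_1)$, which tends to zero uniformly, to (B.2). On $\Delta_j$ we now have $T=\nu_jO_j(I+\varphi\otimes\chi)$. Assumptions 1, 3(i) and 4(b) still hold, $\tau\asymp1/\nu_j$, and
$$(T^*T)^{-1}\varphi=\nu_j^{-2}(I-\varphi\otimes\chi)(I-\chi\otimes\varphi)\varphi=\nu_j^{-2}(2\varphi-\chi).$$
Take $h_0=0$ and $u=c(\chi(X)-T\chi(W))$. This error is bounded and has conditional mean zero. All conditions of Theorem 3.4 hold with $\delta=2$. Moreover $r=0$ and $e_i=u_i$.

Let $a=a_\varphi$ and $y^0=M^{-1}a$. The basis $\phi$ is orthonormal for $\langle T^*T\cdot,\cdot\rangle$, so the formula for $M^{-1}$ gives
$$v_{y^0}=-\tau^{-1}(T^*T)^{-1}\varphi=\frac{\chi-2\varphi}{\tau\nu_j^2}.$$
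Put $\Lambda(w)=b(w)'(I-UU')b(w)$. Then $0\le\Lambda\lesssim J$ and $E\Lambda=K-J\ge J$.

On $\mathcal G_1$ we have $\|R-M^{-1}\|\lesssim1/\ell$. Hence $|y-y^0|\lesssim1/\ell$ and $nH_{11}=\Lambda+O(J/\ell)$. By (B.7) and (B.9),
$$EF=-\frac{E[(\chi-2\varphi)(X)\,u\,\Lambda(W)]}{n\tau\nu_j^2}+o(\tau J/n)+O(n^{-1/2}).$$

The conditional density is at least $1/2$, so $E[\chi(X)^2\mid W]\ge1/2$. Also $\|\varphi\|_1\to0$ and $\|T\chi\|_{L^2(W)}\to0$. The expectation in the numerator is therefore at least $cJ/2-o(J)$.

Since $J>J^\circ$ and $p<d/2$, the ratio of $\tau J/n$ to $\sqrt{\ell/n}$ tends to infinity. By (B.8), $|F|\gtrsim\tau J/n$ with probability tending to one. With probability tending to one, therefore,
$$\|\widehat h_J\|_\infty\gtrsim\tau^2J^{3/2}/n\gtrsim(J^\circ)^{(2\varsigma+3d/2)/d}/n=n^{-p/(p+2\varsigma+3d/2)}.$$

*Case 3: $J^{1+2\varsigma/d}>n\ell^{-7}$.* Use the design (B.2), $h_0=0$, and independent $N(0,\sigma^2)$ errors. Let $\varphi\in\Delta_j$ be a wavelet and put $\boldsymbol\varphi=(\varphi(X_i))_{i\le n}$. Let $\mathbf P$ be the projection of $\mathbb R^n$ onto the span of the sample instruments.

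Given a design with nonsingular normal equations, $\langle\widehat h_J,\varphi\rangle$ is centered Gaussian with variance at least $\sigma^2/|\mathbf P\boldsymbol\varphi|^2$. This uses the inequality $x'\Sigma^{-1}x\ge1/(x'\Sigma x)$ for unit vectors $x$ and positive definite $\Sigma$.

If $J\le n/\ell^2$, Tropp's inequality gives $n^{-1}\sum_i b_ib_i'\ge I/2$ with probability tending to one. Then
$$|\mathbf P\boldsymbol\varphi|^2\le2n\Big|n^{-1}\sum_ib_i\varphi(X_i)\Big|^2=O_p(n\nu_j^2+J)=O_p(J\ell^7).$$
If $J>n/\ell^2$, then $|\mathbf P\boldsymbol\varphi|^2\le|\boldsymbol\varphi|^2=O_p(n)=O_p(J\ell^2)$.

In either case $\|\widehat h_J\|_\infty\ge\ell^{-4}$ with probability tending to one, which exceeds the claimed bound. ∎
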